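\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\rE{{\rm E}}
\def\FF{\mathbb F}
\def\Pr{{\rm Pr}}
\newcommand{\Tr}{{\rm Tr}\,}
\newtheorem{Lmm}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Dfn}{Definition}
\newtheorem{Crl}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Weighted dual universality and the converse of the leftover hashing lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tsurumaru and Hayashi extended the leftover hashing lemma from universal$_2$ to $\varepsilon$-almost dual universal$_2$ linear hash functions. In this paper, we determine how much further this class can be enlarged when security is measured by the trace distance.

First we prove a converse. If a family of surjective $\FF_2$-linear functions satisfies the classical lemma with constant $K$ at all min-entropies, then it is $(\pi^2K^2/2)$-almost dual universal$_2$ in a weighted sense, and it satisfies the quantum lemma with constant $\pi K/\sqrt2$. This follows from an exact formula for the worst-case error of any such family on $n$ bits against quantum side information at min-entropy $n-1$. One classical bit of leakage already attains a fraction $2/\pi$ of that error.

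Next we drop linearity. For an arbitrary hash family, the classical lemma at all min-entropies implies the quantum lemma at min-entropy $k$, with the constant multiplied by $3+\sqrt{n-k}$. Earlier general bounds lose exponential factors. Finally, we construct nonlinear families showing that our factor has the optimal order whenever $n-k$ and $k-m$ are both proportional to $n$, where $m$ is the output length.
\end{abstract}

\section{Introduction}

Privacy amplification turns a partially secret string of $n$ bits into a key of $m$ bits. Its standard guarantee is the leftover hashing lemma: for every $k$, if the string has min-entropy at least $k$ given Eve's information, then
\begin{equation}
\text{average distance from an ideal key}\ \le\ K\,2^{(m-k)/2}.
\label{lhl}
\end{equation}
Universal$_2$ hash functions satisfy (\ref{lhl}) with $K=1$, whether Eve's information is classical \cite{ILL} or quantum \cite{Renner}. Tsurumaru and Hayashi \cite{TH} asked for a larger class, and found one among linear functions. They call a family $\varepsilon$-almost dual universal$_2$ if each nonzero vector lies in the dual code of the kernel with probability at most $\varepsilon2^{m-n}$. Such a family satisfies (\ref{lhl}) with $K=\sqrt\varepsilon$ against a quantum Eve.

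Both notions of universality are sufficient conditions, which leaves two questions:
\begin{enumerate}
\item Which linear families satisfy (\ref{lhl})?
\item Can a family, linear or not, satisfy (\ref{lhl}) against a classical Eve and violate it against a quantum Eve? If so, by how much?
\end{enumerate}
The obvious attack says little about the first question. Leaking one parity of the string shows only that $\varepsilon=O(K2^{(n-m)/2})$. For the second question, classical security at a single entropy does not imply quantum security \cite{GKKRW}. The known conversions that apply to every family lose a factor exponential in $n-k$ or in $m$ \cite{BFS}.

Our answer to the first question is that dual universality is necessary, once the seeds may carry weights. For a surjective linear family, let $K_c$ and $K_q$ be the best classical and quantum constants in (\ref{lhl}). Let $\varepsilon^*$ be its best parameter of weighted dual universality (Definition \ref{def:w}). We prove that
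\[
K_c\le K_q\le\sqrt{\varepsilon^*}\le\frac{\pi}{\sqrt2}K_c .
\]
Moreover, deleting at most a fraction $\eta\le1/2$ of the seeds leaves a family that is $O(K_c^2/\eta)$-almost dual universal$_2$ in the original sense. The converse uses (\ref{lhl}) at $k=n-1$. If (\ref{lhl}) is assumed only at a smaller integer $k$, we obtain a corresponding necessary condition on every subspace of dimension $k+1$.

For linear families, the same inequalities answer the second question: quantum side information costs at most $\log(\pi^2/2)<2.31$ bits of min-entropy in (\ref{lhl}). For arbitrary families the worst-case cost is $\log n+O(1)$ bits. Indeed, we show that $K_q\le(3+\sqrt n)K_c$ always holds, and we construct nonlinear families with $K_c\le1$ and $K_q=\Omega(\sqrt n)$. In these examples the gap occurs where both errors are exponentially small.

Section \ref{s:w} fixes the security criteria and introduces the weights. Section \ref{s:lin} proves the converse. Its main step also covers the code pair families of \cite{TH}, in which the error correcting code depends on the seed. Section \ref{s:non} treats nonlinear functions. Section \ref{s:rel} compares the results with earlier work and identifies the sources of the techniques. Two computations are left to the appendices.

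\section{Weighted dual universality of a code family}\label{s:w}

\subsection{Hash functions and security criteria}

A family is indexed by a public seed $r$, which takes finitely many values with positive probabilities and is independent of everything else. We write $\log$ for the binary logarithm and put $\chi_x(a):=(-1)^{x\cdot a}$.

The joint state of Alice's string $A\in\FF_2^n$ and Eve's system is a list $\rho=(\rho_a)$ of positive semidefinite matrices with $\sum_a\Tr\rho_a=1$. It has min-entropy at least $k$ if $\rho_a\le2^{-k}\sigma$ for some density matrix $\sigma$ and all $a$. It is classical if all $\rho_a$ are diagonal. In that case it is a distribution $P(a,e)$, and the condition reads $\sum_e\max_aP(a,e)\le2^{-k}$.

For a hash family $f_r:\FF_2^n\to\FF_2^m$ with $1\le m\le n$, put $T_{r,z}(a):=1[f_r(a)=z]-2^{-m}$. The distance from an ideal key is
\begin{equation}
d_1(r|\rho):=\sum_{z\in\FF_2^m}\Big\|\sum_aT_{r,z}(a)\rho_a\Big\|_1 .
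\label{d1}
\end{equation}
For $0\le k\le n$, let $\delta_q(k)$ be the supremum of $\rE_r\,d_1(r|\rho)$ over all states of min-entropy at least $k$. Let $\delta_c(k)$ be the same supremum over classical states. The best constants in (\ref{lhl}) are
\[
K_c:=\sup_k2^{(k-m)/2}\delta_c(k),\qquad K_q:=\sup_k2^{(k-m)/2}\delta_q(k).
\]
By conditioning on $e$ and using the concavity of the square root, we see that $K_c$ is also the least constant such that
\begin{equation}
\rE_r\,d_1(r|P)\le K_c\sqrt{2^m\max_aP(a)}
\label{noside}
\end{equation}
for all distributions $P$ on $\FF_2^n$, with no side information.

Given a density matrix $\sigma$ whose support contains those of all $\rho_a$, we put
\[
v_a:=\sigma^{-1/4}\rho_a\sigma^{-1/4},\qquad H_2(\rho\|\sigma):=-\log\sum_a\|v_a\|_2^2 .
\]
We regard the $v_a$ as vectors in the real Hilbert space of Hermitian matrices. The following facts are standard \cite{Renner}.

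\begin{Lmm}\label{l:v}
For real numbers $c_a$, we have $\|\sum_ac_a\rho_a\|_1\le\|\sum_ac_av_a\|_2$. If $\rho_a\le2^{-k}\sigma$ for all $a$, then $\sum_a\|v_a\|_2^2\le2^{-k}$ and $\max_a\|v_a\|_2\le2^{-k}$.
\end{Lmm}
\begin{IEEEproof}
H\"older's inequality gives $\|\sigma^{1/4}Y\sigma^{1/4}\|_1\le\|\sigma^{1/4}\|_4^2\|Y\|_2=\|Y\|_2$. For the second statement, note that $\|v_a\|_2^2=\Tr(\sigma^{-1/2}\rho_a\sigma^{-1/2}\rho_a)\le2^{-k}\Tr\rho_a$ and $\Tr\rho_a\le2^{-k}$.
\end{IEEEproof}

\subsection{Code pair families}

A code pair family consists of linear codes $C_{2,r}\subsetneq C_{1,r}\subset\FF_2^n$. Alice announces the coset of $A$ modulo $C_{1,r}$ for error correction. Her key specifies the coset modulo $C_{2,r}$ inside the announced one.

Let $(\Pi_Cu)_a:=|C|^{-1}\sum_{c\in C}u_{a+c}$. The distance from a uniform key, independent of Eve's system and of the announcement, is
\begin{equation}
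d_1(r|\rho)=\sum_a\big\|(\Pi_{C_{2,r}}\rho)_a-(\Pi_{C_{1,r}}\rho)_a\big\|_1 ,
\label{d1pair}
\end{equation}
and $\delta_c,\delta_q$ are defined as before. A family of surjective linear hash functions is the special case $C_{1,r}=\FF_2^n$, $C_{2,r}={\rm Ker}\,f_r$. In that case (\ref{d1pair}) equals (\ref{d1}).

The operator $\Pi_{C_{2,r}}-\Pi_{C_{1,r}}$ is the orthogonal projection onto the span of the characters $\chi_x$ with $x$ in
\[
D_r:=C_{2,r}^\perp\setminus C_{1,r}^\perp .
\]

\subsection{Weighted dual universality}

\begin{Dfn}\label{def:w}
A weight is a positive function $w$ of the seed with $\rE_r\,w(r)=1$. Let $t:=\min_r\dim C_{2,r}$. The family is {\it weighted $\varepsilon$-almost dual universal$_2$} if some weight satisfies
\[
\rE_r\frac{1[x\in D_r]}{w(r)}\le\varepsilon2^{-t}\quad\text{for all }x\ne0 .
\]
The least such $\varepsilon$ is denoted by $\varepsilon^*$.
\end{Dfn}

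The choice $w\equiv1$ gives the definition of \cite{TH}. For surjective hash functions we have $t=n-m$. The best weight is described by the quantity
\begin{equation}
\kappa:=\max_\mu\ \rE_r\sqrt{\mu(D_r)},
\label{kappa}
\end{equation}
where $\mu$ ranges over the probability distributions on $\FF_2^n\setminus\{0\}$.

\begin{Lmm}\label{l:mm}
We have $\varepsilon^*=2^t\kappa^2$. For every $0<\eta<1$, there is a set $B$ of seeds with $\Pr[r\in B]\le\eta$ such that $\Pr[x\in D_r,\ r\notin B]\le\kappa^2/\eta$ for all $x\neq0$.
\end{Lmm}
\begin{IEEEproof}
The function $F(w,\mu):=\rE_r\,\mu(D_r)/w(r)$ is continuous, convex in $w$ and linear in $\mu$, and $\mu$ ranges over a compact convex set. The minimax theorem gives $\inf_w\max_\mu F=\max_\mu\inf_wF$.

By the Cauchy--Schwarz inequality, $F(w,\mu)\ge(\rE_r\sqrt{\mu(D_r)})^2$. Weights proportional to $\sqrt{\mu(D_r)}+\zeta$ approach this bound as $\zeta\downarrow0$. Hence the common value is $\kappa^2$. The outer infimum is attained, because every $D_r$ is nonempty and so $\max_\mu F$ diverges when some $w(r)$ tends to zero.

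For the last statement, take an optimal weight, put $B:=\{r\,|\,w(r)>1/\eta\}$, and use Markov's inequality.
\end{IEEEproof}

\section{Converse of the hashing lemma for linear functions}\label{s:lin}

\subsection{Exact evaluation of the leaked information}

The main step is to show that $\kappa$ is itself a worst-case error.

\begin{Thm}\label{t:exact}
Every code pair family has the following properties.
\begin{enumerate}
\item For all $\rho$ and $\sigma$, $\rE_r\,d_1(r|\rho)\le\kappa\sqrt{2^{n-H_2(\rho\|\sigma)}-1}$. In particular, $\delta_q(k)\le\kappa\sqrt{2^{n-k}-1}$.
\item $\delta_q(n-1)=\kappa$.
\item There is a function $s:\FF_2^n\to\{\pm1\}$ such that, if $A$ is uniform and Eve holds only $s(A)$, the average distance is at least $2\kappa/\pi$. In particular, $\delta_c(n-1)\ge2\kappa/\pi$.
\end{enumerate}
\end{Thm}

\begin{IEEEproof}
{\it Item 1.} Put $\hat v_x:=\sum_a\chi_x(a)v_a$. Lemma \ref{l:v}, the Cauchy--Schwarz inequality and Parseval's identity give
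\[
d_1(r|\rho)\le2^{-n}\sum_a\Big\|\sum_{x\in D_r}\chi_x(a)\hat v_x\Big\|_2\le\Big(\sum_{x\in D_r}\|\hat v_x\|_2^2\Big)^{1/2}.
\]
By (\ref{kappa}), the average of the right hand side is at most $\kappa(\sum_{x\ne0}\|\hat v_x\|_2^2)^{1/2}$. The claim follows because $\sum_x\|\hat v_x\|_2^2=2^{n-H_2(\rho\|\sigma)}$ and $\|\hat v_0\|_2\ge\|\sum_a\rho_a\|_1=1$.

{\it Item 2.} Let $\mu$ attain (\ref{kappa}). Take pairwise anticommuting traceless Hermitian matrices $\gamma_x$ $(x\ne0)$ with $\gamma_x^2=I$, of some size $d$. Suitable tensor products of Pauli matrices will do. For real $c_x$ we have $(\sum_xc_x\gamma_x)^2=(\sum_xc_x^2)I$. Therefore
\[
\rho_a:=\frac1{2^nd}\Big(I+\sum_x\sqrt{\mu(x)}\,\chi_x(a)\gamma_x\Big)
\]
defines a state with $0\le\rho_a\le2^{1-n}I/d$. The $a$-th matrix in (\ref{d1pair}) is $(2^nd)^{-1}\sum_{x\in D_r}\sqrt{\mu(x)}\chi_x(a)\gamma_x$, whose trace norm is $2^{-n}\sqrt{\mu(D_r)}$. Thus $\delta_q(n-1)\ge\kappa$. Item 1 gives the reverse inequality.

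{\it Item 3.} With the same $\mu$ and independent standard Gaussian variables $g_x$, put
\[
h(a):=\sum_x\sqrt{\mu(x)}\,g_x\chi_x(a),\qquad h_r(a):=\sum_{x\in D_r}\sqrt{\mu(x)}\,g_x\chi_x(a).
\]
Let $s$ and $s_r$ be the signs of $h$ and $h_r$. The joint distribution of $A$ and $e=s(A)$ is $2^{-n-1}(1+es(a))$. It has min-entropy at least $n-1$, and its distance (\ref{d1pair}) is
\begin{equation}
\rE_a\big|(\Pi_{C_{2,r}}s-\Pi_{C_{1,r}}s)(a)\big| ,
\label{onebit}
\end{equation}
where $a$ is uniform. The function $s_r$ has modulus one and is invariant under translation by $C_{2,r}$. Hence (\ref{onebit}) is at least
\begin{equation}
\rE_a\,s_r(a)s(a)-\rE_a\rE_{c\in C_{1,r}}\,s_r(a)s(a+c).
\label{test}
\end{equation}

Fix $r$ with $y:=\sqrt{\mu(D_r)}>0$. The variables $h_r(a)/y$ and $h(a+c)$ are jointly Gaussian with variance one. Their correlation is $yt_c$, where
\[
t_c:=y^{-2}\sum_{x\in D_r}\mu(x)\chi_x(c)\in[-1,1].
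\]
We have $t_0=1$. We also have $\rE_{c\in C_{1,r}}t_c=0$, because $D_r$ is disjoint from $C_{1,r}^\perp$.

The signs of two standard Gaussian variables with correlation $z$ have correlation $(2/\pi)\arcsin z$. So the expectation of (\ref{test}) over $g$ is
\[
\frac2\pi\big(\arcsin y-\rE_c\arcsin(yt_c)\big).
\]
Since $\arcsin z-z$ is increasing on $[-1,1]$, we have $\arcsin(yt_c)\le yt_c+\arcsin y-y$. The last display is therefore at least $2y/\pi$. Averaging over $r$, we find that some value of $g$ makes the average of (\ref{onebit}) at least $2\kappa/\pi$.
\end{IEEEproof}

\begin{Thm}\label{t:pi}
The constant $2/\pi$ is optimal: the infimum of $\delta_c(n-1)/\kappa$ over all $n$ and all code pair families is $2/\pi$.
\end{Thm}

The proof is in Appendix \ref{a:pi}. The families used there have a key length that depends on the seed.

\subsection{Characterization of linear hash functions}

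\begin{Thm}\label{t:char}
Every family of surjective linear functions $\FF_2^n\to\FF_2^m$ satisfies
\[
K_c\le K_q\le\sqrt{\varepsilon^*}\le\frac\pi{\sqrt2}K_c .
\]
For every $0<\eta<1$, one can delete seeds of total probability at most $\eta$ so that the remaining family is $\varepsilon$-almost dual universal$_2$, without weights, for
\[
\varepsilon=\frac{\pi^2K_c^2}{2\eta(1-\eta)} .
\]
\end{Thm}
\begin{IEEEproof}
Lemma \ref{l:mm} gives $\kappa=\sqrt{\varepsilon^*}\,2^{(m-n)/2}$. Item 1 of Theorem \ref{t:exact} then yields $K_q\le\sqrt{\varepsilon^*}$. Item 3 yields $2\kappa/\pi\le K_c2^{(m-n+1)/2}$, which is the last inequality. Finally, delete the set $B$ of Lemma \ref{l:mm} and renormalize.
\end{IEEEproof}

Theorem \ref{t:exact} also gives necessary conditions when less than the full lemma is required. The first concerns a single entropy.

\begin{Crl}\label{c:local}
Consider a family of surjective linear hash functions, an integer $0\le k\le n-1$, and a subspace $U$ of dimension $k+1$. Let $\kappa_U$ be the quantity (\ref{kappa}) for the pairs $U\cap{\rm Ker}\,f_r\subset U$ in $U\cong\FF_2^{k+1}$. Then $\kappa_U\le(\pi/2)\delta_c(k)$.
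\end{Crl}
\begin{IEEEproof}
Apply Item 3 of Theorem \ref{t:exact} inside $U$; its proof allows $D_r$ to be empty. This gives a classical state of min-entropy at least $k$. If $f_r(U)=\FF_2^m$, its distance (\ref{d1}) equals the quantity (\ref{onebit}) computed in $U$. Otherwise the key lies in a proper subspace, so (\ref{d1}) is at least one. On the other hand, (\ref{onebit}) is at most one, being the $L_1$ norm of an orthogonal projection of $s$.
\end{IEEEproof}

The second concerns exponential security with an unspecified exponent.

\begin{Crl}
For a sequence of code pair families with $n\to\infty$, the following are equivalent:
\begin{enumerate}
\item $\delta_c(n-1)\le2^{-\Omega(n)}$.
\item $\delta_q((1-\alpha)n)\le2^{-\Omega(n)}$ for some constant $\alpha>0$.
\item After seeds of total probability at most $2^{-\Omega(n)}$ are deleted, $\max_x\Pr[x\in D_r]\le2^{-\Omega(n)}$.
\end{enumerate}
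\end{Crl}
\begin{IEEEproof}
By Theorem \ref{t:exact}, each of the first two conditions is equivalent to $\kappa\le2^{-\Omega(n)}$. This implies the third by Lemma \ref{l:mm} with $\eta=\kappa$. Conversely, Jensen's inequality gives $\kappa\le\Pr[r\in B]+\max_x\Pr[x\in D_r,\,r\notin B]^{1/2}$ for every set $B$.
\end{IEEEproof}

\subsection{Permuted code families and the role of the weights}

No weights are needed for the permuted code families of \cite{TH}. In general they are needed, and the order $1/\eta$ in Theorem \ref{t:char} is optimal.

\begin{proposition}
\begin{enumerate}
\item If the family is obtained from one code pair by a uniformly random permutation of the bits, then $\kappa^2=\max_x\Pr[x\in D_r]$.
\item Let $j$ be an integer with $3\le j\le n-m$, and let $\eta=2^{-j/2}$. There is a surjective linear family with $\varepsilon^*\le9$ whose unweighted parameter remains at least $1/(2\eta)$ after any deletion of probability at most $\eta$.
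\end{enumerate}
\end{proposition}
\begin{IEEEproof}
For Item 1, the weight $w\equiv1$ gives one inequality. For the other, let $\mu$ be uniform on the vectors with the same Hamming weight as $x$. Then $\mu(D_r)$ does not depend on $r$, and it equals $\Pr[x\in D_r]$.

For Item 2, fix a subspace $V$ of codimension $j$. Let $({\rm Ker}\,f_r)^\perp$ be a uniformly random $m$-dimensional subspace of $V$ with probability $2\eta$, and of $\FF_2^n$ otherwise. Jensen's inequality, applied to each case separately, gives
\[
\kappa\le2\eta\,2^{(m-n+j)/2}+2^{(m-n)/2}=3\cdot2^{(m-n)/2}.
\]
After the deletion, the first case still has probability at least $\eta$. So some nonzero $x\in V$ lies in $D_r$ with probability at least $\eta(2^m-1)2^{j-n}\ge2^{m-n}/(2\eta)$.
\end{IEEEproof}

\section{Nonlinear hash functions}\label{s:non}

\subsection{From classical to quantum side information}

\begin{Thm}\label{t:lift}
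Let $f_r:\FF_2^n\to\FF_2^m$ be an arbitrary hash family.
\begin{enumerate}
\item For all $0\le k\le n$,
\[
\delta_q(k)\le\big(3+\sqrt{n-k}\big)K_c\,2^{(m-k)/2}.
\]
\item If $\rE_r\,d_1(r|P)\le K(2^m\sum_aP(a)^2)^{1/2}$ for all distributions $P$, then $\rE_r\,d_1(r|\rho)\le\sqrt\pi K\,2^{(m-H_2(\rho\|\sigma))/2}$ for all $\rho$ and $\sigma$.
\item If $k\le n-2$ and $\rE_r\,d_1(r|P)\le\delta$ whenever $\max_aP(a)\le2^{-k}$, then $\delta_q(k)\le8\cdot2^{(n-k)/2}\delta$.
\end{enumerate}
\end{Thm}

\begin{IEEEproof}
For a function $u$ on $\FF_2^n$ with values in a real Hilbert space, define the seminorm
\[
\Phi(u):=\rE_r\sum_z\Big\|\sum_aT_{r,z}(a)u_a\Big\| .
\]
For a distribution $P$ we have $\Phi(P)=\rE_r\,d_1(r|P)$. Let $g$ be a standard Gaussian vector in the space containing the $v_a$, and put $u_a:=\langle g,v_a\rangle$. Lemma \ref{l:v} and the identity $\rE|\langle g,Y\rangle|=\sqrt{2/\pi}\,\|Y\|_2$ give
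\begin{equation}
\rE_r\,d_1(r|\rho)\le\Phi(v)=\sqrt{\pi/2}\ \rE_g\Phi(u).
\label{gauss}
\end{equation}

{\it Item 1.} Put $b:=2^{-k}$ and assume $\rho_a\le b\sigma$ for all $a$. By (\ref{noside}), every set $S$ satisfies $\Phi(1_S)\le K_c\sqrt{2^m|S|}$. Write $u=\int_0^\infty(1[u>t]-1[u<-t])\,dt$, and put
\[
\nu(t):=\rE_g\#\{a\,|\,u_a>t\}=\rE_g\#\{a\,|\,u_a<-t\}.
\]
The triangle inequality and Jensen's inequality turn (\ref{gauss}) into
\begin{equation}
\rE_r\,d_1(r|\rho)\le\sqrt{2\pi}\,K_c2^{m/2}\int_0^\infty\sqrt{\nu(t)}\,dt .
\label{layer}
\end{equation}
We have $\nu(t)\le2^{n-1}$. By Lemma \ref{l:v},
\[
\int_0^\infty t\nu(t)dt=\frac14\sum_a\|v_a\|_2^2\le\frac b4,\qquad
\int_0^\infty t^3\nu(t)dt=\frac38\sum_a\|v_a\|_2^4\le\frac{3b^3}8 .
\]
Split the integral in (\ref{layer}) at $t_0:=2^{-(n+k)/2}$ and at $b$. Use the pointwise bound on the first part and the Cauchy--Schwarz inequality on the other two. The integral is then at most
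\[
t_02^{(n-1)/2}+\sqrt{\frac b4\ln\frac b{t_0}}+\sqrt{\frac{3b^3}8\cdot\frac1{2b^2}}
=\sqrt b\,\Big(\frac1{\sqrt2}+\sqrt{\frac{(n-k)\ln2}8}+\frac{\sqrt3}4\Big).
\]
The last bracket times $\sqrt{2\pi}$ is at most $2.86+0.74\sqrt{n-k}$.

{\it Item 2.} Let $u_\pm$ be the positive and negative parts of $u$. The hypothesis gives
\[
\Phi(u)\le K2^{m/2}(\|u_+\|_2+\|u_-\|_2)\le\sqrt2K2^{m/2}\|u\|_2 .
\]
Now use (\ref{gauss}) and $\rE_g\|u\|_2^2=2^{-H_2(\rho\|\sigma)}$.

{\it Item 3.} Grothendieck's inequality \cite{Pisier} states that, for a real matrix $(M_{ij})$, the supremum of $\sum M_{ij}\langle x_i,y_j\rangle$ over real unit vectors is at most $1.8$ times its maximum over scalars $x_i,y_j=\pm1$. Apply it to the matrix with entries $\Pr[r]\,T_{r,z}(a)\|v_a\|_2$. We obtain a real function $u$ with $|u_a|=\|v_a\|_2$ and $\Phi(v)\le1.8\,\Phi(u)$.

Put $\lambda:=2^{(n-k)/2}\ge2$. Lemma \ref{l:v} gives $\|u\|_\infty\le2^{-k}$ and $\|u\|_1\le\lambda$. Let $P_0$ be the uniform distribution. Both $P_0$ and $u_\pm/\lambda+(1-\|u_\pm\|_1/\lambda)P_0$ are distributions bounded by $2^{-k}$. Hence $\Phi(u_\pm)\le2\lambda\delta$, and so $\Phi(v)\le8\lambda\delta$.
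\end{IEEEproof}

\subsection{A family attaining the loss}

Neither Theorem \ref{t:char} nor Item 2 above contains a factor that grows with $n$. Nevertheless, the factor $\sqrt{n-k}$ in Item 1 cannot be removed.

\begin{Thm}\label{t:ex}
Let $1\le m<k<n$ be integers with $\ell:=\min\{k-m,\,n-k\}\ge26$. There is a hash family $f_r:\FF_2^n\to\FF_2^m$ such that
\[
K_c\le1\qquad\text{and}\qquad\delta_q(k)\ge\frac{\sqrt\ell}{6000}\,2^{(m-k)/2}.
\]
\end{Thm}

Thus Item 1 of Theorem \ref{t:lift} has the optimal order when $k-m=\Omega(n-k)$. We have not optimized the constant.

The construction divides the inputs into $L=\Theta(\ell)$ layers of geometrically increasing size, and slightly biases one output bit on each layer. A classical source benefits essentially only from layers whose size matches its own entropy. A quantum source benefits from all the layers at once. We first prepare Eve's states.

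Let $L$ be the largest power of two not exceeding $\ell/13$, so that $L\ge2$ and $L>\ell/26$. Put $d:=2^L$, and identify $\FF_2^L$ with the field $\FF_d$. Let $\Omega$ be the set of pairs $\omega=(\omega_1,\omega_2)$ of polynomials over $\FF_d$, of degrees at most $7$ and at most $3$ respectively. Then $|\Omega|=d^{12}$.

For $i,y\in\FF_2^L$ and $1\le j\le L$, define
\[
s_i:=(-1)^{\text{first bit of }\omega_1(i)},\qquad b_{j,y}:=1[\text{the first $j$ bits of }\omega_2(y)\text{ vanish}].
\]
For uniform $\omega$, the $s_i$ are 8-wise independent uniform signs. For each $j$, the $b_{j,y}$ are 4-wise independent with mean $2^{-j}$, and they are independent of the signs.

The vectors $\psi_y:=d^{-1/2}\sum_is_i\chi_y(i)|i\rangle$ are orthonormal. Hence
\[
Q_j(\omega):=\sum_yb_{j,y}|\psi_y\rangle\langle\psi_y|
\]
is a projection, and $\rE_\omega\Tr Q_j=d2^{-j}$. Put $\tau_j^2:=2^{-j}(1-2^{-j})/d$, which is at least $1/(2d^2)$. Let $\varphi_j(\omega)$ be the vector of the entries of $Q_j(\omega)/\tau_j$ above the diagonal. For a real vector $W=(W_{ii'})_{i<i'}$, let $\widetilde W$ be the symmetric matrix with these entries and zero diagonal.

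\begin{Lmm}\label{l:gadget}
For every $j$ and every $W$,
\[
\rE_\omega\,\langle W,\varphi_j\rangle Q_j=\tau_j\widetilde W,\qquad
\big(\rE_\omega\langle W,\varphi_j\rangle^4\big)^{1/4}\le5\|W\|_2 .
\]
\end{Lmm}
\begin{IEEEproof}
The $(i,i')$ entry of $Q_j$ is $s_is_{i'}\beta(i+i')$, where $\beta(x):=d^{-1}\sum_yb_{j,y}\chi_y(x)$. For $x\ne0$ we may replace $b_{j,y}$ by $b_{j,y}-2^{-j}$ in this sum. Four-wise independence then gives
\[
\rE\beta(x)^2=\tau_j^2,\qquad\rE\beta(x)^4\le3\tau_j^4+\tau_j^2/d^2\le5\tau_j^4 .
\]
The products $s_is_{i'}$ $(i<i')$ are orthonormal and have mean zero. This proves the first identity.

For the second claim, assume $\|W\|_2=1$. Bonami's inequality \cite{OD} states that $\rE p^4\le81(\rE p^2)^2$ for a polynomial $p$ of degree two in independent uniform signs. Both sides involve moments of order at most eight, so it applies to our signs with $\omega_2$ fixed. Together with Jensen's inequality, it gives
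\[
\rE\langle W,\varphi_j\rangle^4\le81\,\rE\Big(\sum_{i<i'}W_{ii'}^2\frac{\beta(i+i')^2}{\tau_j^2}\Big)^2\le81\cdot5<5^4 .
\]
\end{IEEEproof}

To obtain the constant $1$ in the classical bound, we also need the following estimate. It is proved in Appendix \ref{a:poi}.

\begin{Lmm}\label{l:poi}
If $S$ is a finite sum of independent $[0,1]$-valued random variables and $\rE S=\nu$, then $\rE|S-\nu|\le\sqrt{2\nu/e}$.
\end{Lmm}

\begin{IEEEproof}[Proof of Theorem \ref{t:ex}]
{\it The family.} Put $M:=2^m$ and $N_j:=2^{k+j}/L$ for $1\le j\le L$. Each $N_j$ is a power of two. Since $k-m\ge13L$ and $L\le d$, we have $N_j\ge Md^{12}$. Also $\sum_jN_j\le2^{k+L}\le2^n$. We can therefore choose disjoint sets $X_j\subset\FF_2^n$ of size $N_j$, and maps $X_j\to\Omega$ whose fibers have equal size. For $a\in X_j$, let $Q_a$ and $\varphi_a$ be the values of $Q_j$ and $\varphi_j$ at the image of $a$.

Draw independent uniform signs $g_i$, and put $G_{ii'}:=g_ig_{i'}(-1)^{i\cdot i'}$ for $i<i'$. These random variables are orthonormal, so
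\begin{equation}
\rE_G|\langle G,W\rangle|\le\|W\|_2\quad\text{for every }W.
\label{G1}
\end{equation}
The matrix $\widetilde G$ differs from a Hadamard matrix by a diagonal sign matrix, so
\begin{equation}
\|\widetilde G\|_1\ge d^{3/2}-d\ge d^{3/2}/2 .
\label{G2}
\end{equation}
Define
\[
\theta_G(a):=\frac1{400}\sqrt{\frac M{N_j}}\,\langle G,\varphi_a\rangle\qquad(a\in X_j),
\]
and $\theta_G(a):=0$ outside the layers. Each entry of $\varphi_a$ has modulus at most $1/\tau_j\le\sqrt2d$. Thus $|\langle G,\varphi_a\rangle|\le d^3$, and $|\theta_G(a)|\le1$.

Given $G$, draw the values $f(a)$ independently for all $a$, with
\[
\Pr[f(a)=z\,|\,G]=\frac{1+(-1)^{z_1}\theta_G(a)}M .
\]
The seed $r$ consists of $G$ and the table of $f$.

{\it Classical sources.} Let $P$ be a distribution and $b:=\max_aP(a)$. Let $P_f$ be the distribution of the key, and put $\bar P(z):=\rE[P_f(z)|G]$. Lemma \ref{l:poi}, applied to $P_f(z)/b$ with $G$ fixed, gives
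\begin{equation}
\rE\sum_z|P_f(z)-\bar P(z)|\le\rE_G\sum_z\sqrt{2b\bar P(z)/e}\le\sqrt{2/e}\,\sqrt{Mb}.
\label{noise}
\end{equation}
Next, $\sum_z|\bar P(z)-1/M|=|\sum_aP(a)\theta_G(a)|$. By (\ref{G1}), the average of this quantity is at most
\begin{equation}
\frac{\sqrt M}{400}\sum_jN_j^{-1/2}\Big\|\sum_{a\in X_j}P(a)\varphi_a\Big\|_2 .
\label{bias}
\end{equation}
For a unit vector $W$, H\"older's inequality and Lemma \ref{l:gadget} give
\[
\sum_{a\in X_j}P(a)\langle W,\varphi_a\rangle\le5N_j^{1/4}\Big(\sum_{a\in X_j}P(a)^{4/3}\Big)^{3/4}\le5(bN_j)^{1/4}P(X_j)^{3/4}.
\]
Since $P(X_j)\le\min\{1,bN_j\}$, the $j$-th term of the sum in (\ref{bias}) is at most
\[
5\sqrt b\,\min\{(bN_j)^{1/2},(bN_j)^{-1/4}\}.
\]
The numbers $bN_j$ form a geometric progression with ratio two. These minima therefore sum to at most $(1-2^{-1/2})^{-1}+(1-2^{-1/4})^{-1}<10$. Hence (\ref{bias}) is at most $\sqrt{Mb}/8$. Adding (\ref{noise}), we obtain $K_c\le\sqrt{2/e}+1/8<1$.

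{\it A quantum source.} Put $\rho_a:=2^{-k}Q_a/d$ on the layers and $\rho_a:=0$ elsewhere. The total trace is $\sum_jN_j2^{-k-j}=1$, and $\rho_a\le2^{-k}I/d$. So $\rho$ is a state of min-entropy at least $k$.

Since $\sum_z(-1)^{z_1}T_{r,z}(a)=(-1)^{f(a)_1}$, we have $d_1(r|\rho)\ge\|\sum_a(-1)^{f(a)_1}\rho_a\|_1$. Averaging over $f$ inside the norm gives
\[
\rE_r\,d_1(r|\rho)\ge\rE_G\Big\|\sum_a\theta_G(a)\rho_a\Big\|_1 .
\]
By Lemma \ref{l:gadget}, every layer contributes a positive multiple of the same matrix:
\[
\sum_a\theta_G(a)\rho_a=\frac{\sqrt M\,2^{-k}}{400\,d}\Big(\sum_{j=1}^L\sqrt{N_j}\,\tau_j\Big)\widetilde G .
\]
Here $N_j\tau_j^2\ge2^k/(2Ld)$. With (\ref{G2}), we conclude that
\[
\rE_r\,d_1(r|\rho)\ge\frac{\sqrt{L/8}}{400}\,2^{(m-k)/2}\ge\frac{\sqrt\ell}{6000}\,2^{(m-k)/2}.
\]
\end{IEEEproof}

\section{Relation with existing results}\label{s:rel}

\subsection{Sufficient conditions and converse bounds}

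Item 1 of Theorem \ref{t:exact} adapts the Fourier calculation of Dodis and Smith \cite{DS}, Fehr and Schaffner \cite{FS}, and \cite{TH}. The essential change is that the square root is taken before the average over the seed. It also shows that this calculation covers code pair families, which \cite{TH} treated only by phase error correction. The new content of the theorem lies in the two matching attacks.

Renes \cite{Renes} and Tsurumaru \cite{Tsu} related the security of a linear function against a quantum Eve to the decoding of the dual code with quantum side information. Theorem \ref{t:char} assumes only classical security. The criterion also matters. For the Holevo information, leaking the parity $x\cdot A$ gives exactly $\Pr[x\in D_r]$, so a converse is immediate. For the trace distance the same attack misses a square root.

The converse of Radhakrishnan and Ta-Shma \cite{RT} limits the seed length and entropy loss of extractors. That of Regula and Cheng \cite{RC} bounds from below the error of four-wise independent hashing on a given state. Neither describes the families that attain (\ref{lhl}).

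The hypothesis at high entropy cannot be dropped from Theorem \ref{t:char}. A family with $R$ seeds has $\kappa\ge R^{-1/2}$, as one sees by spreading $\mu$ over one point of each $D_r$. Hence the short-seed linear constructions in \cite{HT}, which extract well when $k$ is much smaller than $n$, have a very large $\varepsilon^*$. The statement that applies to them is Corollary \ref{c:local}.

\subsection{Classical security vs.\ quantum security}

The closest work is that of Berta, Fawzi and Scholz \cite{BFS}, who introduced Grothendieck's inequality to this subject. They proved that classical error $\delta$ at entropy $k$ implies quantum error $O(2^{n-k}\delta)$ at entropy $k+1$. This theorem is still used in the recent constructions of \cite{CWu}. They also proved the bound $O(\sqrt{2^m\delta})$ at entropy $k+\log(1/\delta)+O(1)$, and remarked that extractors for unnormalized inputs are automatically quantum-proof.

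Item 2 of Theorem \ref{t:lift} is in the spirit of that remark. It removes the spectral hypothesis of \cite{BFSS}. Item 3 improves their factor $2^{n-k}$ to its square root. The exponent $1/2$ is optimal by the example of Gavinsky et al.\ \cite{GKKRW}, which has classical error $O(n^{-1/2}\log n)$ and constant quantum error at $n-k=\log n$. For families satisfying the whole classical lemma, Item 1 replaces the exponential factor by $O(\sqrt{n-k}+1)$.

\subsection{Origin of the techniques}

Gaussian rounding, the constant $\pi/2$ and the change of density in Lemma \ref{l:mm} come from the theory of Grothendieck's inequality \cite{Pisier}. The use of anticommuting matrices is Tsirelson's \cite{Tsi}. Phase states were combined with hypercontractivity in \cite{GKKRW}. The erasure model in Appendix \ref{a:pi} was studied by O'Donnell and Wright \cite{OW}.

The contrast between Theorems \ref{t:char} and \ref{t:ex} has an analogue for graphs. Small discrepancy implies small eigenvalues with a constant loss for Cayley graphs \cite{CZ}, but with a logarithmic loss in general \cite{BL}.

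\section{Conclusion}

We have shown that a surjective linear family satisfies the leftover hashing lemma at all entropies if and only if it is weighted almost dual universal$_2$, with constants that agree within a factor $\pi/\sqrt2$. In this sense, the class of \cite{TH} can be enlarged among linear functions only by introducing weights. For arbitrary functions, the classical lemma implies the quantum lemma at a cost of $\log n+O(1)$ bits, and some families require this cost.

Our example matches the upper bound only when $k-m=\Omega(n-k)$. We have not determined the optimal factor for smaller entropy loss, in particular for constant error.

\appendices

\section{Proof of Theorem \ref{t:pi}}\label{a:pi}

Fix $0<\eta<1/2$. Let $r\subset\{1,\dots,n\}$ contain each index independently with probability $\eta$. Let $C_{1,r}=\FF_2^n$, and let the key consist of the bits of $A$ indexed by $r$. Then $D_r$ is the set of nonzero vectors supported in $r$. Removing the seed $r=\emptyset$ multiplies $\kappa$ and $\delta_c$ by the same factor, so we may keep it in the calculation. Taking $\mu$ uniform on the unit vectors gives $\kappa\ge\rE\sqrt{|r|/n}$, which tends to $\sqrt\eta$ as $n\to\infty$.

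Consider a classical state of min-entropy at least $n-1$. For each value $e$ of Eve's variable, put $p(a):=2^nP(a|e)$ and $B:=\max_ap(a)$. Then $\rE_eB\le2$. Write $p=\sum_x\hat p(x)\chi_x$, so that $\sum_x\hat p(x)^2\le B$. The average distance given $e$ is
\[
\rE_r\rE_a\Big|\sum_{x\in D_r}\hat p(x)\chi_x(a)\Big| .
\]
Put $\zeta:=\eta^{1/4}$. We split the sum into three parts.

The vectors of Hamming weight at least two contribute at most $\eta\sqrt B$, by Parseval's identity. The unit vectors with $|\hat p(x)|>\zeta$ contribute at most $\eta B/\zeta$.

The remaining unit vectors define $\lambda(a)=\sum_ic_i(-1)^{a_i}$ with $|c_i|\le\zeta$. Put $s:=\|c\|_2$ and assume $s>0$. The mean central limit theorem \cite{Gold} bounds the Wasserstein distance between $\lambda/s$ and a standard Gaussian variable by $\sum_i|c_i|^3/s^3$. Hence $\rE|\lambda|\le\sqrt{2/\pi}\,s+\zeta$. Since $0\le p\le B$ and $\lambda$ is symmetric, we have $s^2=\rE\,p\lambda\le(B/2)\rE|\lambda|$. It follows that
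\[
s\le B/\sqrt{2\pi}+\sqrt{B\zeta/2}.
\]

The third part contributes $\rE|\sum_ic_i\xi_i|$, where the $\xi_i$ are independent, equal to $\pm1$ with probability $\eta/2$ each, and zero otherwise. Their characteristic function satisfies
\[
1-\eta(1-\cos t)\ge\exp\Big(-\frac{\eta t^2}{2(1-2\eta)}\Big),
\]
because $1-x\ge e^{-x/(1-x)}$ for $0\le x<1$. The formula $\rE|X|=(2/\pi)\int_0^\infty(1-\rE\cos tX)t^{-2}dt$ therefore bounds this contribution by its Gaussian value $\sqrt{2/\pi}\,s\sqrt{\eta/(1-2\eta)}$.

Averaging the three bounds over $e$, we obtain
\[
\delta_c(n-1)\le\sqrt2\,\eta+2\eta^{3/4}+\sqrt{\frac2\pi}\Big(\sqrt{\frac2\pi}+\eta^{1/8}\Big)\sqrt{\frac\eta{1-2\eta}} .
\]
Letting $n\to\infty$ and then $\eta\to0$ shows that the infimum is at most $2/\pi$. Theorem \ref{t:exact} gives the reverse inequality.

\section{Proof of Lemma \ref{l:poi}}\label{a:poi}

A $[0,1]$-valued variable with mean $p$ is dominated in the convex order by a Bernoulli variable with mean $p$, and hence by a Poisson variable with mean $p$. The convex order is preserved by independent sums. Thus, if $Z$ is Poisson with mean $\nu$ and $j:=\lfloor\nu\rfloor$,
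\[
\rE|S-\nu|\le\rE|Z-\nu|=2\sqrt\nu\cdot\frac{e^{-\nu}\nu^{j+1/2}}{j!}.
\]
As a function of $\nu$ with $j$ fixed, the last fraction is largest at $\nu=j+1/2$. Call that value $a_j$. By concavity of the logarithm,
\[
\ln\frac{a_{j+1}}{a_j}=\int_{j+1/2}^{j+3/2}\ln x\,dx-\ln(j+1)\le0 .
\]
Hence $a_j\le a_0=(2e)^{-1/2}$, which proves the lemma.

\end{document}
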